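# Topologically Determined Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity regularizers act on a distribution of representations through the 0-dimensional persistence barcodes of its mini-batches, that is, through unlabeled lists of minimum spanning tree edge lengths. Hofer et al. (2020) showed that one probability derived from these barcodes constrains how mass concentrates. We prove that the laws of the barcodes determine the whole distribution. In every dimension $d\ge2$, two bounded real-analytic densities with the same barcode laws differ by an isometry. No genericity is assumed, and it suffices to observe the batches that are connected at one arbitrarily small scale. If samples receive Gaussian jitter, the conclusion holds for all probability measures. It fails without jitter, and it fails for any bounded range of batch sizes. We also treat generic smooth densities on closed manifolds. As a consequence, losses on 0-dimensional barcodes approximate every continuous isometry-invariant regularizer.

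## 1. Introduction

The 0-dimensional barcode of a point set records the scales at which its connected components merge. It is cheap to compute and can be differentiated, which makes it a common ingredient of topological losses. Hofer et al. (2020) gave such losses a theoretical basis. If $b$ draws from a measure $Q$ are likely to be connected at scale $\beta$, then a set carrying some mass must have more mass in its neighborhood. They point out that this conclusion is relative to the unknown mass of the set, and they leave the wider relation between topology and the representation measure open.

This raises the question of how much the connectivity of mini-batches says about $Q$. A single barcode says little. It retains $b-1$ numbers out of $bd$ coordinates. It forgets all angles, and it does not record which edges of the spanning tree share a vertex. We show that, in distribution, it nevertheless loses nothing but the coordinate frame.

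We make three **contributions**. First, we prove that the laws of 0-dimensional barcodes are a complete isometry invariant of bounded real-analytic densities on $\mathbb R^d$, $d\ge 2$ (Theorem 1). This extends to arbitrary measures under Gaussian jitter (Corollary 1) and to generic smooth densities on closed manifolds (Theorem 2). Second, we show that both the jitter and the unbounded batch size are needed (Proposition 1). Third, we deduce that connectivity losses are universal among continuous isometry-invariant regularizers (Corollary 2).

### 1.1. Related work

Losses on mini-batch barcodes appear in Hofer et al. (2019; 2020) and Moor et al. (2020). Wong et al. (2025) regularize by matching the laws of the persistence diagrams of small batches. These laws were introduced by Blumberg et al. (2014). Their stability, discriminating power and estimation are studied by Chazal et al. (2015), Gómez & Mémoli (2024) and Bleher et al. (2026).

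Known inverse theorems rely on richer data or on genericity. Gromov (1999) reconstructs a metric measure space from the laws of full distance matrices. The law of a single distance, which is the case $b=2$ here, determines generic finite configurations (Boutin & Kemper, 2004) but not general spaces (Mémoli & Needham, 2022). Solomon et al. (2022) use diagrams labeled by the subsets that produced them. Beers et al. (2024) identify a generic point cloud from its barcodes in all degrees when its graph of critical edges is globally rigid. In degree 0 that graph is a tree, so it is flexible. Large-sample limits of spanning tree lengths give integrals of powers of the density (Steele, 1988), which are unchanged by volume-preserving rearrangements. *The result here uses only unlabeled barcodes of degree 0, and it has no exceptional densities in its class.*

The proof borrows several ideas. Counting small clusters is standard for random geometric graphs (Penrose, 2003). The link between equidistant foliations and function spaces closed under inner products of gradients is developed by Mendes & Radeschi (2020a;b). Our construction of a center is a relative of the affine leaf theorem of Boltner (2007). The generic result follows the pattern of Takens (1981). We prove the versions that we need. *The main new steps are to recover the density at individual sample points from the barcode laws, and to construct point sets that are made rigid by their barcode and their norms.*

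### 1.2. Notation & Sampling setup

The representation space is $\mathcal Z=\mathbb R^d$ with $d\ge2$, and $Q$ is a Borel probability measure on it. For example, $Q$ may be the law of one class under a fixed feature extractor. We write $Q^b$ for the product measure. Two measures are *isometric* if a Euclidean isometry, possibly a reflection, carries one to the other.

For $z\in\mathcal Z^b$, join $i$ and $i'$ whenever $|z_i-z_{i'}|\le r$. Let $\ell_j$ be the least $r\geq 0$ for which this graph has at most $b-j$ components. The *barcode* is

$$\dagger(z)=(\ell_1\le\dots\le\ell_{b-1}).$$

It is continuous and positively homogeneous in $z$, and it lists the edge lengths of any minimum spanning tree (MST). A forest with $j$ edges has $b-j$ components, so

$$\text{the $j$-th shortest edge of any spanning tree has length at least }\ell_j. \tag{1}$$

Fix $\beta\in(0,\infty]$. A tuple is *$\beta$-connected* if all its $\ell_j$ are less than $\beta$. This includes every tuple of length one. All proofs are in the supplementary material.

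## 2. Topologically determined distributions

We address two questions. *(I) Which measures have the same barcode laws? (II) Which properties of a measure can a loss on barcodes express?*

**Definition 1.** Let $\mathcal B_b^\beta(Q)$ be the image under $\dagger$ of the restriction of $Q^b$ to $\beta$-connected tuples. We call $Q$ and $Q'$ *$\beta$-indistinguishable* if $\mathcal B_b^\beta(Q)=\mathcal B_b^\beta(Q')$ for all $b$ in some set $\mathcal N\subseteq\mathbb N$ with $\sum_{b\in\mathcal N}1/b=\infty$.

For example, $\mathcal N$ may consist of all sufficiently large $b$. The total mass of $\mathcal B_b^\beta(Q)$ is the connectivity probability studied by Hofer et al. (2020). Lemmas 1 and 2 use the following assumption.

> **(A)** $Q$ and $Q'$ are $\beta$-indistinguishable and have bounded densities $f$ and $f'$ that are real-analytic on all of $\mathbb R^d$.

Place the measures on two copies $\mathcal Z,\mathcal Z'$ of $\mathbb R^d$, called *sheets*. Let $F$ equal $f$ on the first sheet and $f'$ on the second.

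**Definition 2.** Put $\Gamma(\phi,\psi)=\langle\nabla\phi,\nabla\psi\rangle$. The space $\mathcal T$ of *tags* is the smallest real vector space of functions on $\mathcal Z\sqcup\mathcal Z'$ that contains $F$ and is closed under $\Gamma$.

A very short bar signals a near collision of two sample points, and the rate of collisions depends on the local density. Very short bars can therefore be traded for information about the remaining points.

**Lemma 1.** *Assume (A). For every $n\ge1$ and all tags $\phi_1,\dots,\phi_k$, the record*

$$\Big(\dagger(z),\ \big(\phi_j(z_i)\big)_{i\le n,\,j\le k}\Big)$$

*has the same law under $Q^n$ and $Q'^n$, both restricted to $\beta$-connected tuples.*

### 2.1. Topological determination

Tags need not tell points apart, and their common level sets need not be orbits of symmetries. The isoparametric families of Ferus et al. (1981) provide examples. Two further observations overcome this.

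**Observation 1.** The generic common level sets of the tags stay at constant distance from each other. This forces a center, whose distance to a generic point can be read off the tags of that point.

Once origins are chosen in both sheets, write $x\bowtie y$ for $x\in\mathcal Z$ and $y\in\mathcal Z'$ if

$$|x|=|y|\qquad\text{and}\qquad f(tx)=f'(ty)\ \text{ for all }t\in\mathbb R. \tag{2}$$

**Lemma 2.** *Assume (A). The origins can be chosen so that, for every $n$ and every $x\in\mathcal Z^n$, there is $y\in\mathcal Z'^n$ with $\dagger(y)=\dagger(x)$ and $x_i\bowtie y_i$ for all $i$.*

**Observation 2.** By Eq. (1), a barcode imposes lower bounds on distances. When the norms of the points are known, these bounds can leave no freedom beyond an orthogonal map. We achieve this with nested simplices of rapidly growing size, each close to a dilate of the polar of the previous one.

**Lemma 3.** *Suppose that $f,f'$ are continuous and that the conclusion of Lemma 2 holds. For every $m$ there are a finite set $P\subset\mathbb R^d$ and a map $R\in O(d)$ such that*

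1. *$x\bowtie Rx$ for every $x\in P$;*
2. *no nonzero homogeneous polynomial of degree at most $m$ vanishes on $P$.*

It follows that $f$ and $f'\circ R$ have the same Taylor polynomial of order $m$. Letting $m$ grow answers Question (I).

**Theorem 1.** *Let $d\ge2$ and $\beta\in(0,\infty]$. Two probability measures on $\mathbb R^d$ with bounded real-analytic densities are $\beta$-indistinguishable if and only if they are isometric.*

### 2.2. Ramifications of Theorem 1

**Arbitrary measures.** Learned representations may have atoms or lie on a set of low dimension. Adding independent noise with law $\gamma_\sigma=N(0,\sigma^2I)$ to each sample removes the need for any regularity.

**Corollary 1.** *Let $d\ge2$, $\sigma>0$ and $\beta\in(0,\infty]$. Arbitrary probability measures $Q,Q'$ on $\mathbb R^d$ are isometric if and only if $Q*\gamma_\sigma$ and $Q'*\gamma_\sigma$ are $\beta$-indistinguishable.*

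**Absolute mass concentration.** In both settings the barcode laws determine every isometry invariant of $Q$. One such invariant is the least possible mass of the $r$-neighborhood of a set of mass at least $p$. Another is the law of the mass covered by $r$-balls around $m$ independent draws. The latter is the reference mass that remains unknown in the bound of Hofer et al. (2020).

**Manifolds.** For generic densities, smoothness is enough, and the underlying space can be recovered as well.

**Theorem 2.** *Let $X$ be a closed connected Riemannian manifold of dimension $d\ge2$. For a residual set of positive functions $h\in C^\infty(X)$, the measure $Q$ with density $h/\int h$ has the following property. Let $Q'$ have a positive smooth density on any closed connected Riemannian $d$-manifold $X'$. If $Q$ and $Q'$ are $\infty$-indistinguishable for the geodesic distances, then an isometry $X\to X'$ carries $Q$ to $Q'$.*

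### 2.3. Limitations

Two natural strengthenings of Corollary 1 are false.

**Proposition 1.** *Let $d\ge2$.*

1. *There are two non-isometric measures, each with six atoms, whose barcodes have the same law for every batch size.*
2. *For every $b_0$ there are non-isometric measures $Q,Q'$ on a unit circle such that $\mathcal B_b^\infty(Q*\gamma_\sigma)=\mathcal B_b^\infty(Q'*\gamma_\sigma)$ for all $b\le b_0$ and all $\sigma>0$.*

Our results concern population laws and give no rate of estimation. Applied to a network, they determine each class up to its own isometry, and so say nothing about the relative position of the classes. They also do not control the dependence of a learned feature extractor on its training data.

### 2.4. Regularization

Form a mini-batch from independent sub-batches $\mathtt B_i\sim(Q*\gamma_\sigma)^{b_i}$, $i=1,\dots,n$. The expectation of any bounded continuous loss on their barcodes is an isometry-invariant, weakly continuous function of $Q$. Up to uniform approximation there is no other restriction, which answers Question (II).

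**Corollary 2.** *Fix $\sigma>0$ and a weakly compact set $\mathcal P$ of probability measures on $\mathbb R^d$, $d\ge2$. Let $\Phi:\mathcal P\to\mathbb R$ be continuous and take equal values on isometric measures. For every $\varepsilon>0$ there are sizes $b_1,\dots,b_n$ and a bounded Lipschitz function $\mathcal L$ such that*

$$\sup_{Q\in\mathcal P}\Big|\,\Phi(Q)-\mathbb E\,\mathcal L\big(\dagger(\mathtt B_1),\dots,\dagger(\mathtt B_n)\big)\Big|\le\varepsilon .$$

For instance, $\mathcal P$ may consist of all probability measures on a closed ball, and $\Phi$ may be the Prokhorov distance to the isometry class of a target distribution.

## 3. Discussion

For analytic densities, the laws of 0-dimensional barcodes identify exactly as much as the laws of full distance matrices. Higher homology may make geometry easier to estimate, but it cannot separate any further pair of such densities.

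Three problems remain. We do not know whether Theorem 1 holds for all densities, or even for uniform measures on convex bodies. Our proof does not cover $d=1$, where the quantity in Eq. (S2) vanishes. Finally, a quantitative version of Corollary 2 would show how the sub-batch size should grow with the required accuracy.

---

# Supplementary Material

## S1. Tags – Proof of Lemma 1

Throughout this section, $Q$ and $Q'$ are $\beta$-indistinguishable and have bounded smooth densities. Call a finite family of functions on $\mathcal Z\sqcup\mathcal Z'$ *readable* if the conclusion of Lemma 1 holds for it, for every $n$.

Let $\Delta_n=\{0<\ell_1\le\dots\le\ell_{n-1}<\beta\}$, a single point if $n=1$. Almost every $\beta$-connected $n$-tuple has its barcode in $\Delta_n$. Define

$$C_j=\{(w_2,\dots,w_j):(0,w_2,\dots,w_j)\text{ has all bars}\le1\},\qquad c_j=\frac{\operatorname{vol}(C_j)}{j!},\qquad c_1=1.$$

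Let $\pi=(\pi_1,\dots,\pi_n)$ be a partition of $\{1,\dots,M\}$, with blocks ordered by their least elements. Define $z^\varepsilon_\pi(x,w)\in\mathcal Z^M$ by placing the least element of $\pi_i$ at $x_i$ and every other $j\in\pi_i$ at $x_i+\varepsilon w_j$. Put $C_\pi=\prod_iC_{|\pi_i|}$.

**Lemma S1.** *Let $1\le n\le M$, and let $G$ be continuous with compact support in $\Delta_n$, extended by zero. With $\ell_0=0$, set*

$$G_\varepsilon(\ell_1,\dots,\ell_{M-1})=\mathbf 1(\ell_{M-n}\le\varepsilon)\,G(\ell_{M-n+1},\dots,\ell_{M-1}).$$

*Let $\Theta_\varepsilon$ be uniformly bounded measurable functions on $\mathcal Z^M$. Suppose that $\Theta_\varepsilon(z^\varepsilon_\pi(x,w))\to\Theta^\pi(x,w)$ almost everywhere as $\varepsilon\to0$, for each partition $\pi$ into $n$ blocks. Then*

$$\varepsilon^{-d(M-n)}\int G_\varepsilon(\dagger z)\,\Theta_\varepsilon(z)\,dQ^M\longrightarrow\sum_\pi\int_{\mathcal Z^n}\int_{C_\pi}G(\dagger x)\,\Theta^\pi(x,w)\prod_if(x_i)^{|\pi_i|}\,dw\,dx .$$

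*Proof.* For small $\varepsilon$, the condition $G_\varepsilon(\dagger z)\ne0$ forces the graph at scale $\varepsilon$ to have exactly $n$ components. These components form $\pi$ if and only if every block of $\pi$ is connected at that scale.

Split the integral according to $\pi$ and substitute $z=z_\pi^\varepsilon(x,w)$ with $w\in C_\pi$. The Jacobian is $\varepsilon^{d(M-n)}$, and $\dagger(z)\to(0,\dots,0,\dagger(x))$. The set $C_\pi$ is bounded, and the integrand is bounded by a constant times $\prod_if(x_i)$. Dominated convergence applies. ∎

**Lemma S2.** *The family $\{F\}$ is readable.*

*Proof.* We show that collisions generate a group of substitutions in the density, and then that this group is as large as possible.

**Part I.** Fix $N\in\mathcal N$ with $N\ge3$. Let $\mathcal G$ be the group of polynomials $\theta(t)=t+a_2t^2+\dots+a_Nt^N$ under composition modulo $t^{N+1}$. For $n\le N$ and bounded measurable $G$ on $\Delta_n$, extended by zero, put

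$$I_n(\theta;G)=[t^N]\int G(\dagger x)\Big(\prod_{i=1}^n\theta(tf(x_i))-\prod_{i=1}^n\theta(tf'(x_i))\Big)dx,$$

where $[t^N]$ extracts a coefficient. Let $\mathcal V\subseteq\mathcal G$ be the set on which all the $I_n(\cdot\,;G)$ vanish. It is a real algebraic set. It contains the identity $\theta(t)=t$, because $\mathcal B_N^\beta(Q)=\mathcal B_N^\beta(Q')$.

Let $\theta\in\mathcal V$ and $n\le M\le N$, and let $G$ be continuous with compact support. Apply Lemma S1 to the identity $I_M(\theta;G_\varepsilon)=0$. Here $\Theta_\varepsilon=[t^N]\prod_j\theta(tF(z_j))/F(z_j)$ is a polynomial in the bounded values $F(z_j)$. Counting partitions by their block sizes gives

$$\sum_{j_1+\dots+j_n=M}c_{j_1}\cdots c_{j_n}\,[t^N]\int G(\dagger x)\Big(\prod_i\theta(tf(x_i))^{j_i}-\prod_i\theta(tf'(x_i))^{j_i}\Big)dx=0 .$$

This is an identity of finite signed measures on $\Delta_n$, so it extends to bounded measurable $G$. Multiply it by $s^{M-n}$ and sum over $M$. We obtain

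$$\eta_s\circ\mathcal V\subseteq\mathcal V\quad\text{for all }s\in\mathbb R,\qquad\text{where }\ \eta_s(t)=\sum_{j=1}^Nc_js^{j-1}t^j. \tag{S1}$$

Left multiplication in $\mathcal G$ is a polynomial map with a polynomial inverse. Hence $\mathcal V\supseteq\eta_s\mathcal V\supseteq\eta_s^2\mathcal V\supseteq\cdots$ is a descending chain of algebraic sets. It stabilizes, so $\eta_s\mathcal V=\mathcal V$. Thus every $\eta_s$ lies in the closed subgroup $\mathcal H=\{\eta:\eta\mathcal V=\mathcal V\}$, which is an embedded Lie subgroup.

**Part II.** Let $v$ be the volume of the unit ball, let $U,V$ be independent and uniform in it, and put $p=\mathbb P(|U-V|\le1)$. Clearly $c_2=v/2$. Inclusion–exclusion over the three paths on three vertices gives $c_3=(3-2p)v^2/6$.

The intersection of two unit balls at distance $u$ consists of two caps, so $p=\mathbb P(|V_1|\ge|U|/2)$. The density of $|V_1|$ is nonincreasing on $[0,1]$, whence $\mathbb P(|V_1|\ge u)\le1-u$. Therefore $p\le1-\frac d{2(d+1)}\le\frac23$, and

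$$c_3-c_2^2=\frac{(3-4p)\,v^2}{12}>0. \tag{S2}$$

The Lie algebra of $\mathcal G$ has the basis $E_k=t^{k+1}\partial_t$, $1\le k<N$. Since $[E_1,E_k]=\pm(k-1)E_{k+1}$, it is generated by $E_1$ and $E_2$.

The curve $\eta_s$ has velocity $c_2E_1$ at $s=0$. So $\mathcal H$ contains the corresponding one-parameter group $t\mapsto t/(1-at)$. Composing the element $a=-sc_2$ with $\eta_s$ gives a curve in $\mathcal H$ of the form

$$t+s^2(c_3-c_2^2)\,t^3+O(s^3).$$

By Eq. (S2), $E_2$ is also tangent to $\mathcal H$. As $\mathcal G$ is connected, $\mathcal H=\mathcal G$, and therefore $\mathcal V=\mathcal G$.

**Part III.** For integers $k_i\ge1$, the number

$$J(k;G)=\int G(\dagger x)\Big(\prod_if(x_i)^{k_i}-\prod_if'(x_i)^{k_i}\Big)dx$$

is symmetric in $k_1,\dots,k_n$. With $a_1=1$ we have $I_n(\theta;G)=\sum_{|k|=N}a_{k_1}\cdots a_{k_n}J(k;G)$, and this vanishes for all $a_2,\dots,a_N$. For fixed $n$, different multisets $\{k_i\}$ give different monomials. Hence $J(k;G)=0$ whenever $|k|\in\mathcal N$ and $|k|\geq 3$.

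Fix $G,k_2,\dots,k_n$, and let $K=\sup F$. Then $J(k;G)$ is the moment of order $k_1-1$ of a finite signed measure on $(0,K]$. These moments vanish for a set of positive integer orders with divergent reciprocal sum. By Müntz's theorem, the corresponding powers span a dense subspace of $\{g\in C[0,K]:g(0)=0\}$. So the signed measure is zero, and $J(k;G)=0$ for all $k$. Moments determine measures on $[0,K]^n$, which proves the lemma. ∎

**Lemma S3.** *Suppose the level sets of $F$ are null sets. Let $T$ be a readable family of smooth functions that contains $F$, and let $\phi$ be in its span. Then $T\cup\{|\nabla\phi|^2\}$ is readable.*

*Proof.* For a bounded continuous function $H$, put

$$\Theta_\varepsilon(z)=H\Big(\big(T(z_i)\big)_{i\le n},\ \Big(\frac{\phi(z_{n+i})-\phi(z_i)}\varepsilon\Big)_{i\le n}\Big)\prod_{i=1}^n\mathbf 1\big(|F(z_{n+i})-F(z_i)|\le\sqrt\varepsilon\big).$$

By readability, $G_\varepsilon(\dagger z)\Theta_\varepsilon(z)$ has the same integral under $Q^{2n}$ and $Q'^{2n}$. Apply Lemma S1 with $M=2n$.

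If $\pi$ separates some $i$ from $n+i$, the corresponding indicator tends to zero almost everywhere, since the level sets of $F$ are null. The only remaining partition consists of the pairs $\{i,n+i\}$, and for it all indicators tend to one. Thus

$$\int\int_{|w_i|\le1}G(\dagger x)\,H\big((T(x_i))_i,\ (\langle\nabla\phi(x_i),w_i\rangle)_i\big)\prod_iF(x_i)^2\,dw\,dx$$

is the same on both sheets. The values $F(x_i)$ are part of the record, so we may divide the resulting measures by $\prod_iF(x_i)$. Consequently, on the $\beta$-connected event, the vector

$$\big(\dagger(x),\ (T(x_i))_i,\ (|\nabla\phi(x_i)|^2\,W_i)_i\big)$$

has the same law on both sheets. Here the $W_i$ are independent of $x$ and of each other. Each is distributed as a squared coordinate of a uniform point in the unit ball, that is, as $\mathrm{Beta}(\frac12,\frac{d+1}2)$.

It remains to remove the $W_i$. They are almost surely positive, so the set of indices with $\nabla\phi(x_i)=0$ is visible. Fix this set and take logarithms in the other coordinates. The characteristic function of $\log W_i$ is a ratio of values of the gamma function and has no zeros. Dividing Fourier transforms finishes the proof. ∎

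*Proof of Lemma 1.* An analytic probability density is nonconstant, so its level sets are null. We have $4\Gamma(\phi,\psi)=|\nabla(\phi+\psi)|^2-|\nabla(\phi-\psi)|^2$. Start from Lemma S2 and apply Lemma S3 finitely many times. ∎

## S2. The center – Proof of Lemma 2

For points of $\mathcal Z\sqcup\mathcal Z'$, write $x\sim y$ if all tags agree at $x$ and $y$. This is a closed equivalence relation. Put $H_x=\{\nabla\phi(x):\phi\in\mathcal T\}$. If $x\sim y$, the gradients of tags have the same inner products at both points. In particular, $\dim H_x=\dim H_y$.

Call $x$ *regular* if $\dim H_x$ is maximal on its sheet. Tags are analytic, so the regular points form an open set with null complement. The space $\mathcal T$ is spanned by countably many functions, and Lemma 1 extends to the record of all of them. The records of $\beta$-connected tuples of regular points of $\mathcal Z'$ form a $\sigma$-compact set, which carries the common law. Since $f>0$ almost everywhere, we obtain:

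> **(L)** For Lebesgue-almost every $\beta$-connected $x\in\mathcal Z^n$, there is $y\in\mathcal Z'^n$ with $\dagger(y)=\dagger(x)$ such that $x_i\sim y_i$ and both points are regular, for all $i$.

The case $n=1$ provides equivalent regular points on different sheets. So the maximal dimension $r$ is the same on both sheets, and regularity is a property of equivalence classes.

**Lemma S4.** *Let $\phi\in\mathcal T$.*

1. *If $x\sim y$, then $x+t\nabla\phi(x)\sim y+t\nabla\phi(y)$ for all $t\in\mathbb R$.*
2. *If $v=\nabla\phi(x)$ and $x+v$ is regular, then $v\in H_{x+v}$.*

*Proof.* Near any point and for small $t$, the inverse function theorem defines an analytic function $u$ by

$$u\big(t,\,x+t\nabla\phi(x)\big)=\phi(x)+\tfrac t2|\nabla\phi(x)|^2 .$$

Differentiating in $x$ gives $\nabla u(t,x+t\nabla\phi(x))=\nabla\phi(x)$. Differentiating in $t$ then gives $\partial_tu=-\frac12\Gamma(u,u)$. Hence $u=\sum_kt^ku_k$, where

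$$u_0=\phi,\qquad(k+1)\,u_{k+1}=-\tfrac12\sum_{i+j=k}\Gamma(u_i,u_j).$$

The $u_k$ are therefore globally defined tags.

*Ad (1).* Differentiation of a function of $(t,x)$ along the lines $x+t\nabla\phi(x)$ is the operator $\partial_t+\Gamma(u,\cdot)$. It preserves power series in $t$ whose coefficients are tags. So for $\psi\in\mathcal T$, every derivative of $t\mapsto\psi(x+t\nabla\phi(x))$ at $0$ is a tag evaluated at $x$. The functions of $t$ obtained from $x$ and from $y$ are analytic on $\mathbb R$ and have the same Taylor series. They coincide.

*Ad (2).* For small $t$ we have $v=\sum_kt^k\nabla u_k(x+tv)\in H_{x+tv}$. Since $\dim H_{x+tv}\le r$, any tags $\psi_1,\dots,\psi_r$ satisfy

$$v\wedge\nabla\psi_1(x+tv)\wedge\dots\wedge\nabla\psi_r(x+tv)=0$$

for small $t$. By analyticity this holds for all $t$. Take $t=1$ and choose the gradients to be a basis of $H_{x+v}$. ∎

Distances to a class will always be measured within one sheet.

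**Lemma S5.** *Let $x\sim y$ be regular, and let $L$ be a regular class. Let $z$ be a nearest or farthest point to $x$ among the points of $L$ on its sheet. Then there is $z'\in L$ on the sheet of $y$ with*

$$|z'-y|=|z-x|\qquad\text{and}\qquad x+t(z-x)\sim y+t(z'-y)\ \text{ for all }t\in\mathbb R.$$

*Proof.* Choose $r$ tags with independent gradients at $z$, and use them as the first $r$ coordinates on a small box. The differential of any tag lies in the span of their differentials, so every tag depends only on these coordinates. Hence $L$ is a submanifold near $z$, with normal space $H_z$.

Extremality gives $x-z\in H_z$. By Lemma S4(2), $z-x=\nabla\phi(x)$ for some tag $\phi$. Put $z'=y+\nabla\phi(y)$. The two lengths agree because $\Gamma(\phi,\phi)$ is a tag. Lemma S4(1) gives the rest. ∎

Applying Lemma S5 to one equivalent regular pair on different sheets shows that *every regular class meets both sheets*. Applying it in both directions shows that

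$$\operatorname{dist}(x,L)=\operatorname{dist}(y,L)\qquad\text{for regular }x\sim y\text{ and regular classes }L. \tag{S3}$$

*Proof of Lemma 2.* **Part I: a compact class.** Fix a regular point $z$ with $F(z)>0$, and let $L$ be its class. Choose $\delta>0$ with $F\ge F(z)/2$ on the ball $B(z,\delta)$.

Let $z_1\in L$, and let $y\in B(z_1,\delta)$ be regular. By Eq. (S3), the class of $y$ meets $B(z,\delta)$, so $F(y)\ge F(z)/2$. Thus the masses of the $\delta$-balls centered on $L$ have a positive lower bound. The total mass is finite, so $L$ is bounded on each sheet, and hence compact.

**Part II: the origins.** Let $e(x)$ be the largest distance from $x$ to a point of $L$ on its sheet. On each sheet, $e^2$ is $|x|^2$ plus a maximum of affine functions. It is strictly convex and tends to infinity, so it has unique minimizers $o\in\mathcal Z$ and $o'\in\mathcal Z'$.

By Lemma S5, $e$ is constant on regular classes. These classes meet both sheets and their union is dense, so $e(o)=e(o')$. Take regular points converging to $o$, and let $L_k$ be their classes. The value of $e$ on $L_k$ tends to the common minimum. Therefore $L_k\cap\mathcal Z$ shrinks to $o$, and $L_k\cap\mathcal Z'$ shrinks to $o'$.

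Let $x\in\mathcal Z$ and $y\in\mathcal Z'$ be regular and equivalent. Apply Lemma S5 to $L_k$ and let $k\to\infty$. This gives $|x-o|=|y-o'|$ and $x+t(o-x)\sim y+t(o'-y)$ for all $t$. With $o$ and $o'$ as origins, we conclude that $x\bowtie y$.

**Part III: all tuples.** Consider the set of $x\in\mathcal Z^n$ that have a partner $y$ as in Lemma 2. It is closed, because $|y_i|=|x_i|$, the relation $\bowtie$ is closed, and $\dagger$ is continuous. By (L) and Part II, it contains almost every $\beta$-connected tuple, and hence a neighborhood of $(0,\dots,0)$. It is also invariant under positive dilations. So it is all of $\mathcal Z^n$. ∎

## S3. Rigid batches – Proof of Lemma 3

A *frame* is a tuple $S=(x_0,\dots,x_d)$ of the vertices of a simplex with $0$ in its interior. Any $d$ of these vectors are linearly independent. The *polar frame* $S^*=(p_0,\dots,p_d)$ is defined by $\langle p_i,x_j\rangle=1$ for $j\ne i$. We have $S^{**}=S$, $\langle p_i,x_i\rangle<0$, and

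$$\{v:\langle v,x_j\rangle\le1\text{ for all }j\}=\operatorname{conv}(p_0,\dots,p_d). \tag{S4}$$

Call $S$ *obtuse* if, in each of $S$ and $S^*$, distinct vectors have negative inner product. Call it *simple* if, in each of $S$ and $S^*$, the norms are distinct. For $\lambda\in(\frac34,\frac54)^{d+1}$, put $S_\lambda=(\lambda_0p_0,\dots,\lambda_dp_d)$. This is again a frame.

**Definition S1.** Let $S^0$ be a regular frame with $|x_i|^2=d$ and $\langle x_i,x_j\rangle=-1$ for $i\ne j$. It is obtuse, since $(S^0)^*=-S^0$. A *ladder* is a sequence $S^0,\dots,S^N$ in which, for each $k\ge1$, the frame $S^k=(S^{k-1})_{\lambda^k}$ is obtuse and simple. We write $S^k=(x_0^k,\dots,x_d^k)$ and $P=\{x_i^k:k\ge1\}$.

**Lemma S6.** *For every $m$ there is a ladder such that no nonzero homogeneous polynomial of degree at most $m$ vanishes on $P$.*

*Proof.* Let $S$ be obtuse, and let $q$ be a nonzero homogeneous polynomial. At $\lambda=(1,\dots,1)$ the frame $S_\lambda=S^*$ is obtuse, so it is obtuse for all nearby $\lambda$.

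Put $\mu_j=1/\lambda_j$. The vectors $p_i'$ of $(S_\lambda)^*$ solve $\langle p_i',p_j\rangle=\mu_j$ for $j\ne i$. Thus $p_i'$ is the image of $(\mu_j)_{j\ne i}$ under a linear isomorphism. It follows that

$$q(p_0'),\qquad|p_i'|^2-|p_j'|^2,\qquad\mu_j|p_i|-\mu_i|p_j|\qquad(i\ne j)$$

are nonzero polynomials in $\mu$. For the second, note that $\mu_i^2$ occurs in $|p_j'|^2$ but not in $|p_i'|^2$. Choose $\lambda$ near $(1,\dots,1)$ so that none of them vanishes. Then $S_\lambda$ is obtuse and simple, and $q(p'_0)\neq 0$.

A second such step produces a frame that contains a positive multiple of $p_0'$. So every ladder can be extended to one on which $q$ does not vanish identically. Repeating this reduces the space of homogeneous polynomials of a given degree that vanish on $P$ to zero in finitely many steps. Do so for each degree up to $m$. ∎

**Lemma S7.** *Under the assumptions of Lemma 3, for every ladder there is $R\in O(d)$ with $x\bowtie Rx$ for all $x\in P$.*

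*Proof.* For large $\Lambda$, form the batch $x(\Lambda)=(\Lambda^kx_i^k)_{k,i}$. We call $k$ the *layer*. Write its partner from Lemma 2 as $y(\Lambda)=(\Lambda^ky_i^k(\Lambda))_{k,i}$. By Eq. (2), $x_i^k\bowtie y_i^k(\Lambda)$. Along a sequence $\Lambda\to\infty$ we have $y_i^k(\Lambda)\to y_i^k$, and $x_i^k\bowtie y_i^k$. We will show that $y_i^k=Rx_i^k$ for all $k\ge1$.

**Part I: comparison trees.** Let $z$ be either $x(\Lambda)$ or $y(\Lambda)$. Build a spanning tree $T(z)$ by taking any tree on layer $0$ and attaching each point $(k,i)$ with $k\ge1$ to a nearest point in the lower layers. That edge has length

$$D_i^k(z)=\Lambda^k|x_i^k|+O(\Lambda^{k-1}).$$

The norms within each layer $k\ge1$ are distinct. So for large $\Lambda$, the edge $D_i^k$ has the same position in the sorted edge lists of both trees.

The tree $T(x(\Lambda))$ is an MST. To see this, we check that each pair of points is at least as far apart as the longest edge on the tree path between them.

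- In layer $0$, all distances are equal.
- For $(k,i)$ and a point of a lower layer, the longest edge is $D_i^k$, and the claim is the definition of $D_i^k$.
- For $(k,i)$ and $(k,j)$ with $k\ge1$, the longest edge is $D_i^k$ or $D_j^k$. By obtuseness, the distance is at least $\Lambda^k(|x_i^k|^2+|x_j^k|^2)^{1/2}$, which is larger.

The two batches have the same barcode, so Eq. (1) gives

$$D_i^k(y(\Lambda))\ge D_i^k(x(\Lambda)). \tag{S5}$$

**Part II: three constraints.** The shortest bar is $\sqrt{2d+2}$, so $\langle y_i^0,y_j^0\rangle\le-1$ for $i\ne j$. Expanding $|\sum_iy_i^0|^2\ge0$ shows that all these inequalities are equalities. Hence $(y_i^0)_i$ is an orthogonal image of $S^0$.

Next, $\max_j\langle x_i^k,x_j^{k-1}\rangle=\lambda_i^k$, and therefore

$$D_i^k(x(\Lambda))^2=\Lambda^{2k}|x_i^k|^2-2\Lambda^{2k-1}\lambda_i^k+O(\Lambda^{2k-2}).$$

On the other hand, for every $j$,

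$$D_i^k(y(\Lambda))^2\le\Lambda^{2k}|x_i^k|^2-2\Lambda^{2k-1}\langle y_i^k(\Lambda),y_j^{k-1}(\Lambda)\rangle+O(\Lambda^{2k-2}).$$

Using Eq. (S5) and passing to the limit gives

$$\langle y_i^k,y_j^{k-1}\rangle\le\lambda_i^k\qquad\text{for all }i,j\text{ and }k\ge1. \tag{S6}$$

Finally, let $k\ge1$ and $|x_i^k|<|x_j^k|$. Suppose that $|y_i^k-y_j^k|<|x_j^k|$. Choose $s<|x_j^k|$ larger than this distance and larger than every norm in $S^k$ that is below $|x_j^k|$. For large $\Lambda$, both trees have the same number $J$ of edges of length at most $\Lambda^ks$.

In $T(y(\Lambda))$, reattach $(k,j)$ to $(k,i)$. The result is a spanning tree with $J+1$ such edges. This contradicts Eq. (1), since the common barcode has only $J$ entries of size at most $\Lambda^ks$. Hence $|y_i^k-y_j^k|\ge|y_j^k|$, which says that

$$\langle y_i^k,y_j^k\rangle\le\tfrac12\min\big(|y_i^k|^2,|y_j^k|^2\big)\qquad\text{for }i\ne j,\ k\ge1. \tag{S7}$$

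**Part III: induction over layers.** Suppose that, after applying one orthogonal map to all the $y$'s, layer $k-1$ equals $S^{k-1}$. Let $(p_i)$ be its polar frame, and drop the superscript $k$. By Eqs. (S4) and (S6),

$$y_i\in\lambda_i\operatorname{conv}(p_0,\dots,p_d),\qquad|y_i|=\lambda_i|p_i| .$$

*Case $k=1$.* All $p_j$ have the same norm, so $y_i=\lambda_ip_{\sigma(i)}$ for some map $\sigma$. By Eq. (S7), $\sigma$ is injective. Every permutation of a regular frame is induced by an orthogonal map. After a further such map, layer $1$ equals $S^1$. Layer $0$ is no longer needed.

*Case $k\ge2$.* The norms $|p_i|$ are distinct. We prove $y_i=\lambda_ip_i$ in decreasing order of $|p_i|$. Write $y_i=\lambda_i\sum_ja_jp_j$ with $a_j\ge0$ and $\sum_ja_j=1$. Then

$$|y_i|^2=\sum_ja_j\,\lambda_i\langle y_i,p_j\rangle .$$

If $|p_j|>|p_i|$, we already know that $p_j=y_j/\lambda_j$, and Eq. (S7) gives $\lambda_i\langle y_i,p_j\rangle\le\frac{\lambda_i}{2\lambda_j}|y_i|^2<|y_i|^2$. If $|p_j|<|p_i|$, the same strict bound follows from Cauchy–Schwarz. For $j=i$ we have $\lambda_i\langle y_i,p_i\rangle\le|y_i|^2$. Hence $a_i=1$.

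No further orthogonal map is applied after layer $1$, so a single $R$ serves all layers $k\ge1$. ∎

Lemmas S6 and S7 together prove Lemma 3.

## S4. Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Isometric measures have the same barcode laws. Conversely, assume (A) and choose origins as in Lemma 2. Given $m$, take $P$ and $R$ from Lemma 3.

By Eq. (2), the function $f-f'\circ R$ vanishes on the line $\mathbb Rx$ for every $x\in P$. So each homogeneous term of its Taylor series at $0$ vanishes on $P$. The terms of degree at most $m$ are therefore zero.

Let $K_m\subseteq O(d)$ be the set of maps $R$ for which $f$ and $f'\circ R$ have the same Taylor polynomial of order $m$ at $0$. These sets are compact, nested and nonempty, so they have a common element $R$. By analyticity, $f=f'\circ R$ on $\mathbb R^d$. ∎

*Proof of Corollary 1.* The density of $Q*\gamma_\sigma$ is bounded and extends to an entire function, so Theorem 1 applies. For an isometry $A$ we have $A_\#(Q*\gamma_\sigma)=(A_\#Q)*\gamma_\sigma$. Convolution with $\gamma_\sigma$ is injective, because its Fourier transform has no zeros. ∎

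*Proof of Corollary 2.* The functions $Q\mapsto\mathbb E\,\mathcal L(\dagger(\mathtt B_1),\dots,\dagger(\mathtt B_n))$ are weakly continuous and include the constants. They form an algebra, since sums and products are obtained by concatenating independent lists of sub-batches. By Corollary 1, two measures that this algebra does not separate are isometric, so $\Phi$ agrees on them. Apply the Stone–Weierstrass theorem on the compact Hausdorff quotient of $\mathcal P$ that identifies such pairs. ∎

## S5. Manifolds – Proof of Theorem 2

**Part I: generic tags separate points.** Put $\phi_0=h$, $\phi_{k+1}=\Gamma(h,\phi_k)$ and $\tau=(\phi_0,\dots,\phi_{2d})$. Then $\phi_1=|\nabla h|^2$, and for $k\ge2$,

$$\phi_k=2\,\nabla^kh(\nabla h,\dots,\nabla h)+\text{terms depending only on the $(k-1)$-jet of }h .$$

By this triangular form, $\tau$ is a submersion on the space of $2d$-jets with nonzero gradient. Pairs of such jets over distinct points with equal $\tau$ therefore form a submanifold of codimension $2d+1$.

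The multijet transversality theorem (Golubitsky & Guillemin, 1973, Theorem II.4.13) states that, for a residual set of $h$, the map sending a pair of distinct points to its pair of jets is transverse to a given submanifold. The domain has dimension $2d$, so here the map avoids the submanifold. Morse functions are open and dense as well. Thus, for a residual set of positive $h$, the critical set is finite and $\tau$ is injective on its complement. Normalizing $h$ multiplies each $\phi_k$ by a positive constant and preserves both properties.

**Part II: reconstruction.** Lemma S1 holds on a closed manifold with $\exp_{x_i}(\varepsilon w_j)$ in place of $x_i+\varepsilon w_j$. Indeed, the rescaled Jacobians tend uniformly to one, the rescaled distances within a block tend to Euclidean distances, and $\partial C_j$ is a null set. Lemma S2 follows with the same constants $c_j$.

The density of $Q$ has null level sets. By Lemma S2 with $n=1$, so does the density of $Q'$. Hence Lemma S3 applies too, and $\tau$ is readable. Write $\tau'$ for its counterpart on $X'$.

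Off the critical set, $\tau$ has a Borel inverse on its $\sigma$-compact image. Readability with $n=1$ shows that $A=\tau^{-1}\circ\tau'$ is defined $Q'$-almost everywhere and that $A_\#Q'=Q$. For $n=2$, the barcode is the distance between the two points. Under $Q^2$ it almost surely equals the distance between the $\tau$-preimages of their tags. The same then holds under $Q'^2$, so $A$ preserves the distance of almost every pair.

The distance matrices of samples from $Q$ and $Q'$ thus have the same laws. Gromov's reconstruction theorem (1999, §3½.5) states that compact metric spaces with fully supported probability measures and equal distance matrix laws are related by a measure-preserving isometry. ∎

## S6. Counterexamples – Proof of Proposition 1

Identify a plane in $\mathbb R^d$ with $\mathbb C$.

*Ad (1).* We adapt the rotor construction of Tutte (1974). Let $U=\{1,\omega,\bar\omega\}$ be the cube roots of unity, and let $V=2e^{i\pi/6}U$. Let $Q$ give masses $\frac1{12},\frac2{12},\frac3{12}$ to $1,\omega,\bar\omega$, and mass $\frac16$ to each point of $V$. Obtain $Q'$ by exchanging the masses of $\omega$ and $\bar\omega$.

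An isometry from $Q$ to $Q'$ fixes the centroid of the six points, so it preserves $U$ and $V$. The masses on $U$ force it to act on the plane as conjugation. Conjugation does not preserve $V$, so no such isometry exists.

Draw a batch from $Q$, and let $S\subseteq U$ be the set of occupied points of $U$. Some rotation by a multiple of $2\pi/3$ carries $S$ to $\bar S$. Conjugate the sample points in $U$, and apply this rotation to the sample points in $V$. Conditionally on which draws fall in $U$ and on their values, the draws in $V$ are independent and uniform. So the new batch has law $Q'^b$. Its underlying set is a rotation of the old one, and its size is the same. The two barcodes are therefore equal.

*Ad (2).* This is a classical phenomenon for higher-order autocorrelations (cf. Adler & Konheim, 1962). Choose $m\geq 1$ with $2m\ge b_0$. Let $Q_\alpha$ be the measure on the unit circle with angular density

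$$q_\alpha(\vartheta)=\tfrac1{2\pi}\Big(1+\tfrac12\cos m\vartheta+\tfrac12\cos\big((m+1)\vartheta+\alpha\big)\Big).$$

Average $Q_\alpha^b$ over simultaneous rotations. The nonzero Fourier coefficients of the average are $\prod_j\hat q_\alpha(k_j)$, where $k_j\in\{0,\pm m,\pm(m+1)\}$ and $\sum_jk_j=0$.

Let $a$ and $a'$ be the signed counts of the frequencies $m$ and $m+1$. Then $am+a'(m+1)=0$ and $|a|+|a'|\le b$. For $b\le2m$ this forces $a=a'=0$. The phase $e^{ia'\alpha}$ then equals one, so the averaged law does not depend on $\alpha$. Isotropic noise commutes with rotations in law, so the barcode laws after jitter do not depend on $\alpha$ either.

Finally, $\operatorname{Re}\big[\hat q_\alpha(m+1)^m\,\hat q_\alpha(-m)^{m+1}\big]$ is invariant under rotations and reflections of the circle. It is a positive multiple of $\cos m\alpha$. Hence $Q_0$ and $Q_{\pi/m}$ are not isometric. ∎
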